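\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[letterpaper,margin=1.2in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\id}{\operatorname{id}}

\title{Micro Moments Are Not Micro Data:\\ Limits to Nonparametric Identification of Differentiated Products Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Berry and Haile show that price instruments identify demand nonparametrically when choice probabilities are observed at every value of consumers' attributes. Applications often use only ``micro moments,'' such as shares by income bracket. I show that, with two or more goods, the identification result does not extend to any finite list of bounded, piecewise smooth moments. Let the true demand be a smooth additive random utility model with full-support tastes and bounded index, shocks and prices, and let product characteristics and the distribution of attributes be the same in all markets. If each consumer's largest purchase probabilities sum to less than one, uniformly over consumers, the moments exclude no smooth invertible market demand function that market shares alone would allow. Without this condition, they exclude none in a fixed neighborhood of the truth, and that neighborhood does not shrink as moments are added. A version of this local result holds when rival models must also maximize utility. These results use the fact that the model places no bound on the oscillation of the index. With a linear index and smoothness and support conditions, one suitably chosen moment function per good restores identification, and fewer can fail.
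\end{abstract}

\section{Introduction}

Data linking consumers' attributes to their choices are a leading source of information about demand for differentiated products. Berry and Haile (2022, 2024) explain why. With market-level data, their nonparametric identification argument calls for instruments for both prices and quantities (Berry and Haile (2014)). With micro data, instruments for prices are enough. But that result takes as observed the entire function that maps attributes to choice probabilities in each market. Empirical work in the tradition of Petrin (2002) and Berry, Levinsohn, and Pakes (2004) often uses a finite list of summaries instead, such as buyers' average income or purchase rates by age group. How many such ``micro moments'' does identification require? And does the identified set at least become small as the list grows?

This paper shows that, in Berry and Haile's model with $J\geq2$ goods, no finite list suffices and the identified set need not shrink. I consider a favorable setting. The distribution of attributes is known and common to all markets. The moments are observed without error in every market. The true demand is a smooth additive random utility model, such as a mixed logit, with bounded index, shocks and prices. It satisfies all of Berry and Haile's assumptions, so full micro data would identify it. Product characteristics are held fixed. The moments may be any bounded, piecewise smooth functions of attributes, interacted with choices.

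There are three findings. First, suppose that each consumer's largest purchase probabilities across markets sum to less than one, uniformly over consumers. Then the identified set for market demand, among smooth invertible functions, is \emph{exactly} the set obtained from market shares alone (Theorem \ref{thm:global}). One would expect summaries to hide fine detail about how tastes vary with attributes. The loss here concerns aggregate price effects.

Second, a local version holds without that condition and with economic restrictions on the rival models (Theorem \ref{thm:local}). Within a neighborhood of the truth that does not depend on the moments, they again exclude nothing that market shares allow, even if goods must be strict substitutes in the index. If the rivals must be additive random utility models, the moments still cannot detect small price-dependent rescalings of the demand shocks. One consequence is that, with randomly assigned prices and a smooth density of shocks, every $J\times J$ matrix is a possible matrix of price derivatives in a given market under strict substitution.

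Third, a linear index changes the answer. Under smoothness and support conditions, $J$ particular moment functions then identify market demand, while any shorter list can fail (Theorem \ref{thm:linear}). The lower bounds thus rest on the flexibility of the index. The rival indices I construct satisfy all of Berry and Haile's conditions, but they oscillate more as the moments become finer.

The closest work is that of Berry and Haile (2022, 2024). They also show how added structure can accommodate discrete or low-dimensional attributes. A bracket differs from a discrete attribute, because the consumers within it do not share an index. Chen (2025) interprets the index restriction as parallel trends across attribute values. Grigorian (2026) gives a consistent estimator with a known logit link and a growing number of moments, and Conlon and Gortmaker (2023) study the choice of micro moments in parametric models. To my knowledge, the nonparametric identified set from finitely many micro moments has not been characterized before.

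That market shares alone leave price effects undetermined is known. The idea of transforming shocks in a way that depends on observables goes back to Benkard and Berry (2006); see also Berry and Haile (2021) and Borusyak, Chen, Hull, and Lei (2026). The latter restore identification using product characteristics that enter only through the index, a source of variation absent here. My contribution is to show that these transformations survive any finite list of micro moments.

Section \ref{sec:model} describes the model and section \ref{sec:examples} relates it to common specifications. Section \ref{sec:main} proves the lower bounds. Section \ref{sec:discussion} discusses their size and the case of a linear index. Section \ref{sec:lessons} draws lessons for applied work, and section \ref{sec:conclusion} concludes.

\section{Model and Features of Interest}\label{sec:model}

\subsection{Setup}

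There are $J\geq2$ goods and an outside option. Market $t$ has prices $P_t$, instruments $W_t$, and unobserved demand shocks $\Xi_t\in\R^J$. Prices lie in a compact box $\cP\subset\R^J$. I hold non-price characteristics fixed and often omit the subscript $t$. In every market, consumer attributes $Z$ have a known density $f$ on an open connected set $\cZ\subset\R^J$. A consumer's vector $Q$ of purchase indicators satisfies
\[
E[Q\mid Z=z,\Xi=\xi,P=p]=\sigma\big(g(z)+\xi,\,p\big).
\]
I call $\sigma$ the \emph{link} and $g$ the \emph{index function}. A \emph{structure} consists of $\sigma$, $g$, and a distribution of $(\Xi,P,W)$. It is \emph{admissible} if it satisfies the following conditions.

\begin{assumption}[Admissibility]\label{as:adm}
(i) Each $\sigma(\cdot,p)$ is injective and $C^1$, with nonsingular Jacobian, on the support of the index.
(ii) $g$ is injective, uniformly continuous and $C^1$, with nonsingular Jacobian.
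(iii) For some $p$, $\supp\Xi|\{P=p\}$ contains an open set.
(iv) Some $s^*$ belongs to $\sigma(g(\cZ)+\xi,p)$ for all $(\xi,p)\in\supp(\Xi,P)$.
(v) $E[\Xi|W]=0$, and for integrable $a(P)$, $E[a(P)|W]=0$ implies $a(P)=0$ a.s.
\end{assumption}

In this setting these conditions imply Assumptions 1--9 of Berry and Haile (2022), whose version of the model I follow. Their Theorem 2 states that demand is then identified, up to a normalization of the index, if one observes $(P_t,W_t)$ and the function $z\mapsto\sigma(g(z)+\xi_t,p_t)$ in every market.

\subsection{Micro Moments and Market Demand}

Here the researcher instead chooses functions $m=(1,m_1,\dots,m_K)^\top$ on $\cZ$ and observes $(M_t,P_t,W_t)$, where
\[
M_t=\mu(\Xi_t,P_t),\qquad \mu(\xi,p)=E\big[m(Z)\,\sigma(g(Z)+\xi,p)^\top\big].
\]
The first row of $M_t$ is the vector of market shares $S_t=\bar\sigma(\Xi_t,P_t)$, where $\bar\sigma(\xi,p)=E[\sigma(g(Z)+\xi,p)]$ is \emph{market demand}.

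\begin{assumption}[Moments]\label{as:mom}
$m$ is bounded and measurable. There is an open set of probability one on which $f$ is positive and both $f$ and $m$ are smooth.
\end{assumption}

``Smooth'' always means $C^\infty$. After dropping redundant moments, $E[m(Z)m(Z)^\top]$ is nonsingular.

Let $\Delta=\{s\in\R^J:s_j>0,\ \sum_js_j<1\}$, let $\bar s$ be its barycenter, and write $s_0=1-\sum_js_j$. Call $D:\R^J\times\cP\to\Delta$ \emph{regular} if it is smooth and each $D_p=D(\cdot,p)$ is a diffeomorphism onto $\Delta$. A regular candidate for market demand predicts that market $t$ would have shares $D_p(D_{p_t}^{-1}(s_t))$ at prices $p$. These predictions determine the elasticities and diversion ratios in each market. The candidates allowed by market shares and instruments alone are
\[
\cD=\big\{D\text{ regular}:\ E[D_P^{-1}(S)\mid W]=0\big\}.
\]

I say that a regular $D$ is \emph{compatible with $m$} if some admissible structure generates the true distribution of $(M,P,W)$ and has market demand equal to $D$ on a neighborhood of the support of its shocks and prices. The shocks of such a structure equal $D_P^{-1}(S)$, so every compatible $D$ lies in $\cD$. The question is which members of $\cD$ the moments exclude.

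\subsection{Technical Conditions}

Let $\iota_j$ be the $j$th unit vector. For $v\in\R^J$, let $q(v)=\iota_j$ if $v_j$ is the largest of $0,v_1,\dots,v_J$, and $q(v)=0$ if $0$ is the largest. I use two classes of links. Members of both are smooth maps $\R^J\times\cP\to\Delta$ with bounded derivatives of every order.

\begin{itemize}
\item The class $\cA$ of \emph{additive random utility} links consists of those of the form $\sigma(\gamma,p)=\int q(\gamma-\theta)\pi(\theta,p)\,d\theta$, where $\pi$ is continuous and positive and each $\pi(\cdot,p)$ is a density.
\item The class $\cS$ of \emph{strict substitutes} links consists of those that satisfy $\partial\sigma_j/\partial\gamma_k<0$ for all $j\neq k$, including $j=0$, and agree with a member of $\cA$ outside a bounded set.
\end{itemize}

\begin{assumption}[True Structure]\label{as:true}
The true link belongs to $\cA$, and $g(\cZ)$ and $\supp\Xi$ are bounded.
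\end{assumption}

Finally, let $C(a)=[-a,a]^J$. For a function $u(x,p)$, let $\|u\|_{k,A}$ be the supremum over $A\times\cP$ of the absolute entries of $u$ and of its $x$-derivatives of order at most $k$. I omit $A$ when $A=\R^J$. These norms involve no derivatives with respect to prices.

\section{Examples from the Literature}\label{sec:examples}

Consider the mixed logit model with utilities
\[
u_{ijt}=g_j(z_i)+x_j\beta_i-\alpha_ip_{jt}+\xi_{jt}+\epsilon_{ijt},\qquad u_{i0t}=\epsilon_{i0t},
\]
where $(\alpha_i,\beta_i)$ is independent of the other variables. Its link belongs to $\cA$ whenever $\alpha_i$ has finite moments of all orders.

Assumption \ref{as:mom} covers the usual demographic moments. With bounded attributes, $m_k(z)=z_k$ gives the average attributes of each good's buyers. Indicators of rectangles give shares by bracket, and hence any finite cross-tabulation of attributes and choices. Covariances between attributes and the characteristics of purchased goods are functions of $(M_t,P_t)$. Moments pooled across markets are determined by the distribution of $(M_t,P_t)$, so the lower bounds apply to them too.

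\section{Nonidentification}\label{sec:main}

Throughout this section the true structure and the moments satisfy Assumptions \ref{as:adm}--\ref{as:true}. Lemma \ref{lem:links} will show that $\bar\sigma$ is regular. Each $D\in\cD$ therefore defines smooth families of diffeomorphisms of $\R^J$,
\[
\psi_p=\bar\sigma_p^{-1}\circ D_p,\qquad \varphi_p=\psi_p^{-1},
\]
and rival shocks $\tilde\Xi=\varphi_P(\Xi)$. The task is to find a link $\tilde\sigma$ and an index function $\tilde g$ such that
\begin{equation}\label{eq:match}
E\big[m(Z)\,\tilde\sigma(\tilde g(Z)+\xi,p)^\top\big]=\mu(\psi_p(\xi),p)
\quad\text{near }\supp(\tilde\Xi,P).
\end{equation}

Both constructions have three parts. I first solve (\ref{eq:match}) approximately, letting each consumer's index be drawn from a lottery. I then replace the lottery by an injective index function. Last, I remove the remaining error exactly, using a small group of consumers set aside in advance.

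\subsection{Key Lemmas}

The first lemma collects properties of the two classes of links. Its last claim uses the familiar relation between the social surplus function and the density of tastes (McFadden (1981)).

\begin{lemma}\label{lem:links}
(i) $\cA\subset\cS$, every member of $\cS$ is regular, and $\bar\sigma\in\cA$.
(ii) Let $\sigma^0\in\cA$ and let $A$ be compact. There is $\varepsilon_0>0$ such that $\sigma^0+h\in\cS$ for every smooth $h$ supported in $A\times\cP$ with $\|h\|_J<\varepsilon_0$. If also $h=\nabla_\gamma\bar h$ for a smooth $\bar h$ supported in $A\times\cP$, then $\sigma^0+h\in\cA$.
\end{lemma}

\begin{proof}
(i) For a link in $\cA$, raising $\gamma_k$ by a small $\epsilon$ moves no one to an option $j\neq k$. Because $\pi$ is continuous and positive, it moves a mass of order at least $\epsilon$ away from $j$. So $\cA\subset\cS$. For a link in $\cS$, the Jacobian is strictly diagonally dominant by columns, hence nonsingular. As $|\gamma|\to\infty$, the probability of the option with the lowest index (setting $\gamma_0=0$) tends to zero. Thus $\sigma(\cdot,p)$ is a proper local diffeomorphism from $\R^J$ to $\Delta$, and so a covering map. Since $\Delta$ is simply connected, it is a diffeomorphism. Finally, $\bar\sigma$ is generated by the density $E[\pi(\theta+g(Z),p)]$.

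(ii) The first claim follows from compactness, since the inequalities defining $\Delta$ and $\cS$ are strict. For the second, let $F(v)=\max(0,v_1,\dots,v_J)$, so that $q=\nabla F$ and $\sum_j\partial_jF=1-1\{v<0\}$ a.e. The operator $\mathcal T=(-1)^{J+1}\partial_1\cdots\partial_J\sum_j\partial_j$ therefore maps $F$ to the unit mass at zero. Hence $\bar h=F*\mathcal T\bar h$ and $h=q*\mathcal T\bar h$. The function $\mathcal T\bar h$ is supported in $A$, integrates to zero, and is bounded by $J\|h\|_J$. For small $\varepsilon_0$, adding it to the density of $\sigma^0$ gives another positive density.
\end{proof}

The next lemma is standard differential topology. It rests on the disc theorem: two orientation-preserving smooth embeddings of a closed $J$-ball in a connected open subset of $\R^J$ differ by a diffeomorphism of that subset which is the identity outside a compact set (Palais (1960); Hirsch (1976, ch.~8)).

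\begin{lemma}\label{lem:extend}
Let $O\subset\R^J$ be open and connected, and let $A$ be a finite union of disjoint compact convex sets. Let $\alpha_p$ and $\beta_p$ be orientation-preserving embeddings into $O$ of a fixed neighborhood of $A$, jointly smooth in their argument and $p\in\cP$. Then there is a smooth family of diffeomorphisms $\Phi_p$ of $O$, equal to the identity outside a fixed compact set, with $\Phi_p\circ\alpha_p=\beta_p$ on $A$.
\end{lemma}

\begin{proof}
Fix $p^0$ and enlarge the convex sets to disjoint smooth balls. Apply the disc theorem to one ball at a time, working in the complement of the balls already placed. That complement is connected because $J\geq2$. This gives the required map $\Phi^0$ at $p^0$.

For other $p$, take the velocity field of the path $\tau\mapsto\alpha_{p^0+\tau(p-p^0)}$. Multiply it by a fixed cutoff that equals one near $A$, transported by the same embeddings, and extend it by zero. Its time-one flow $\Phi^\alpha_p$ is smooth in $p$ and satisfies $\Phi^\alpha_p\circ\alpha_{p^0}=\alpha_p$ on $A$. Define $\Phi_p^\beta$ likewise, and take $\Phi_p=\Phi^\beta_p\circ\Phi^0\circ(\Phi^\alpha_p)^{-1}$.
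\end{proof}

I now set aside the consumers who will correct errors. Fix $r>0$, let $\mathbf 1$ be the vector of ones, and reserve the following region of the index space:
\[
V=\bigcup_{l=0}^K\big(c_l+C(3r)\big),\qquad c_l=-10r(l+1)\mathbf 1 .
\]
If the index could have an atom at each $c_l$, one could adjust the moments at will by changing the link near those points. Injectivity rules out atoms. The next lemma shows that a kink in the density of the index serves the same purpose.

\begin{lemma}\label{lem:correct}
For every small enough $\delta>0$ there are a union $B\subset\cZ$ of $K+1$ disjoint closed cubes with $\Pr(Z\in B)=O(\delta^J)$, a bijection $g_B:B\to V$, and constants $C_k$ with the following property. For every smooth $e:C(2r)\times\cP\to\R^{K+1}$ there is a smooth real function $h$, supported in the interior of $V$ for each $p$, such that $\|h\|_k\leq C_k\|e\|_{k+2J,C(2r)}$ for all $k$ and
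\[
E\big[m(Z)\,h(\tilde g(Z)+\xi,p)\big]=e(\xi,p)\quad\text{on }C(r)\times\cP
\]
for every injective measurable $\tilde g$ that equals $g_B$ on $B$.
\end{lemma}

\begin{proof}
Choose $z_0,\dots,z_K$ in the open set of Assumption \ref{as:mom} so that the matrix $G$ with columns $(mf)(z_l)$ is nonsingular. Let
\[
\lambda(x)=\int_0^x\exp(-|y|)\,dy,\qquad \Lambda(v)=(\lambda(v_1),\dots,\lambda(v_J)).
\]
Let $B$ be the union of the cubes $B_l=z_l+\delta\Lambda(C(3r))$, and define $g_B(z_l+\delta\Lambda(v))=c_l+v$. Let $L=2^{-J}\prod_j(1-\partial_j^2)$.

For a smooth function $F$ on $[-1,1]$, direct differentiation shows that the distribution $(1-\partial^2)[F(\lambda(x))\exp(-|x|)]$ is a mass $2F(0)$ at zero plus the integrable function
\[
3\operatorname{sgn}(x)F'(\lambda(x))\exp(-2|x|)-F''(\lambda(x))\exp(-3|x|).
\]
Apply this in each coordinate. It follows that
\[
L\Big[(mf)(z_l+\delta\Lambda(v))\exp\big(-\textstyle\sum_j|v_j|\big)\Big]
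\]
is a mass $(mf)(z_l)$ at zero plus a vector measure $\nu_l$. Every term in $\nu_l$ involves a derivative of $y\mapsto(mf)(z_l+\delta y)$, so its total variation is $O(\delta)$. Let $\nu=G^{-1}[\nu_0,\dots,\nu_K]$.

Fix a smooth $\chi:\R^J\to[0,1]$ that equals one on $C(r)$ and is supported in the interior of $C(2r)$. Given a smooth $u=(u_0,\dots,u_K)^\top$ on $C(2r)\times\cP$, put
\[
h(\gamma,p)=\sum_l\big[L(\chi u_l)\big](\gamma-c_l,p).
\]
Take $\xi\in C(r)$. If $z\notin B$, then $\tilde g(z)\notin V$ by injectivity, so $h(\tilde g(z)+\xi,p)=0$. If $z\in B_l$, only the $l$th term of $h$ contributes. Changing variables on each $B_l$ and integrating by parts gives
\[
E\big[m(Z)h(\tilde g(Z)+\xi,p)\big]
=\delta^JG\Big[u(\xi,p)+\int\nu(dv)\,(\chi u)(\xi+v,p)\Big].
\]
It is therefore enough to solve
\begin{equation}\label{eq:fixed}
u(\xi,p)+\int\nu(dv)\,(\chi u)(\xi+v,p)=\delta^{-J}G^{-1}e(\xi,p)
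\quad\text{on }C(2r)\times\cP.
\end{equation}
For small $\delta$, integration against $\nu$ has norm at most $1/4$ in the supremum norm, and it commutes with derivatives. For any $k$, multiplication by $\chi$ has norm at most $2$ in the norm $\sum_{|\alpha|\leq k}\vartheta^{|\alpha|}\sup|\partial^\alpha u|$ once $\vartheta>0$ is small. This is true whether or not price derivatives are included. So the Neumann series for (\ref{eq:fixed}) converges in each of these norms. Its sum is smooth, and $\|u\|_{k,C(2r)}$ is bounded by a constant times $\|e\|_{k,C(2r)}$. The bound on $h$ follows because $L$ has order $2J$.
\end{proof}

The constants $C_k$ depend on $m$ and $\delta$. What matters is that they do not depend on $\tilde g$ outside $B$, so the other consumers can be arranged afterward.

To arrange them I use the theorem of Dvoretzky, Wald, and Wolfowitz (1951): given finitely many finite nonatomic signed measures and measurable weights $a_1,\dots,a_n\geq0$ summing to one, there is a partition $A_1,\dots,A_n$ such that $1_{A_i}$ and $a_i$ have the same integral under each measure. The rest of the argument is a simple case of the approximation of measurable maps by diffeomorphisms (see Brenier and Gangbo (2003)).

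\begin{lemma}\label{lem:arrange}
Fix $(B,g_B)$ as constructed in Lemma \ref{lem:correct}. Let $a_i:\cZ\setminus B\to[0,1]$ and $y_i:\cZ\setminus B\to\R^J\setminus V$ be countably many measurable functions with $\sum_ia_i=1$. Let $\sigma^\circ$ be a smooth link with bounded derivatives. For every $k$, $\tau>0$ and bounded set $R$, there is a Lipschitz $C^1$ diffeomorphism $\tilde g$ of $\R^J$ such that $\tilde g=g_B$ on $B$, $\tilde g(\cZ)\supset R$, and
\[
\Big\|E\Big[1\{Z\notin B\}\,m(Z)\Big\{\sigma^\circ(\tilde g(Z)+\xi,p)-\sum_ia_i(Z)\sigma^\circ(y_i(Z)+\xi,p)\Big\}^{\!\top}\Big]\Big\|_k<\tau .
\]
\end{lemma}

\begin{proof}
Both $m$ and the derivatives of $\sigma^\circ$ are bounded. So the moments change little in the norm $\|\cdot\|_k$ if indices are moved a short distance, or are moved arbitrarily with small probability. By truncating and rounding, we may thus suppose that there are finitely many $y_i$, each a constant outside $V$. Applied to the measures $m_kf\,dz$, the theorem just cited replaces the weights by a partition of $\cZ\setminus B$ without changing the moments. Approximate the cells of this partition in probability by finite unions of closed cubes in $\cZ\setminus B$, all disjoint. It remains to find $\tilde g$ that maps the cubes for cell $i$ close to $y_i$ and has the other stated properties.

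Choose an increasing $C^1$ function $\bar\lambda$ on $\R$, with derivative bounded above and away from zero, such that $\bar\lambda(c+x)=\bar\lambda(c)+\lambda(x)$ for $|x|\leq3r$ and $c=-10r(l+1)$, $l=0,\dots,K$. Let $\bar\Lambda$ apply $\bar\lambda$ to each coordinate. Then $\bar\Lambda\circ g_B$ is an orientation-preserving affine map on each $B_l$. On each of the other cubes, choose such an affine map onto a tiny cube near the appropriate $\bar\Lambda(y_i)$, keeping all images disjoint. Call the resulting piecewise affine map $\beta$.

Let $T$ be a dilation about a point of $\cZ$, so large that $T(\cZ)$ contains $\bar\Lambda(R)$ and the image of $\beta$. Lemma \ref{lem:extend} with $O=\cZ$ gives a diffeomorphism $\Phi$ of $\cZ$ that equals $T^{-1}\circ\beta$ on all the cubes. Extend it by the identity, and take $\tilde g=\bar\Lambda^{-1}\circ T\circ\Phi$.
\end{proof}

Whenever I apply Lemma \ref{lem:arrange} below, $\sigma^\circ$ is regular and I take
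\[
R=\big(V\cup\{(\sigma^\circ_p)^{-1}(\bar s):p\in\cP\}\big)+C(r).
\]
This choice delivers the common choice probability condition, Assumption \ref{as:adm}(iv).

\begin{lemma}\label{lem:finish}
Let $D\in\cD$ and $\supp\tilde\Xi\subset C(r)$. Let $\tilde g$ be as just described, and let $\tilde\sigma$ be a regular link that equals $\sigma^\circ$ outside $V$. If (\ref{eq:match}) holds, then $D$ is compatible with $m$.
\end{lemma}

\begin{proof}
By (\ref{eq:match}), the structure formed by $\tilde\sigma$, $\tilde g$ and $(\tilde\Xi,P,W)$ reproduces $M_t$ in every market. The first row of (\ref{eq:match}) says that its market demand is $D$. Parts (i) and (ii) of Assumption \ref{as:adm} are immediate, and (iii) holds because $\varphi_p$ is a diffeomorphism. Part (v) holds because $D\in\cD$ and the distribution of $(P,W)$ is unchanged. For (iv), the point $\tilde\sigma_p^{-1}(\bar s)$ either lies in $V$ or equals $(\sigma_p^\circ)^{-1}(\bar s)$. Subtracting any $\xi\in C(r)$ leaves it in $R\subset\tilde g(\cZ)$.
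\end{proof}

\subsection{The Identified Set for Market Demand}

The first result uses one further condition on the true structure.

\begin{assumption}[Slack]\label{as:slack}
For some compact convex $U\supset\supp\Xi$,
\[
\sup_{z\in\cZ}\ \sum_{j=1}^J\ \max_{(\xi,p)\in U\times\cP}\sigma_j(g(z)+\xi,p)<1 .
\]
\end{assumption}

This holds when the outside option is popular enough, or when shocks and prices vary little enough. It does not conflict with the other assumptions. For example, take a logit link, randomly assigned prices, and any bounded ranges of shocks and prices. Let $g(z)=z-c\mathbf 1$ on a cube large enough for Assumption \ref{as:adm}(iv), and then take $c$ large.

Under Assumption \ref{as:slack}, each group of consumers can be imitated by $J$ subgroups, each of which considers essentially one good. The choice probabilities of a subgroup stay in a thin neighborhood of an edge of $\Delta$. An injective link has room for any number of these.

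\begin{theorem}\label{thm:global}
Let $J\geq2$ and let Assumptions \ref{as:adm}--\ref{as:slack} hold. A regular $D$ is compatible with $m$ if and only if $D\in\cD$.
\end{theorem}

\begin{proof}
Necessity was noted above. Take $D\in\cD$. All $\varphi_p$ have the same orientation. We may assume they preserve it, since otherwise we can reflect one coordinate of the rival index and undo the reflection at the end. Enlarge $U$ slightly so that $\supp\Xi$ lies in its interior. Choose $r$ so that $U$ and every $\varphi_p(U)$ lie in the interior of $C(r)$.

\emph{Step 1: the reserved consumers.} On $V+C(r)$ prescribe $\sigma^\circ(\gamma,p)=\bar s+\epsilon_0\gamma$, with $\epsilon_0>0$ small enough that these values lie in $\Delta$. Take $(B,g_B)$ from Lemma \ref{lem:correct}, let $\Sigma=E[1\{Z\notin B\}m(Z)m(Z)^\top]$, and define
\begin{align*}
d(\xi,p)&=\Sigma^{-1}E\Big[1\{Z\in B\}\,m(Z)\big\{\sigma(g(Z)+\xi,p)-\sigma^\circ(g_B(Z)+\varphi_p(\xi),p)\big\}^\top\Big],\\
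\hat s(z,\xi,p)&=\sigma(g(z)+\xi,p)+d(\xi,p)^\top m(z).
\end{align*}
Then $\hat s$ is the behavior needed from the remaining consumers, since
\begin{equation}\label{eq:split}
\mu(\xi,p)=E\Big[m(Z)\big\{1\{Z\in B\}\sigma^\circ(g_B(Z)+\varphi_p(\xi),p)+1\{Z\notin B\}\hat s(Z,\xi,p)\big\}^\top\Big].
\end{equation}
We have $\|d\|_{1,U}=O(\delta^J)$. Fix $\delta$ so small that, for all $z$, we have $\hat s_j>0$ and $\partial\hat s_j/\partial\xi_j>0$ on $U\times\cP$, and $\sum_j\max_{U\times\cP}\hat s_j<1$.

\emph{Step 2: the subgroups.} Let $\tau>0$. The function $\hat s$ depends on $z$ smoothly through the bounded vector $(g(z),m(z))$. So $\cZ\setminus B$ has a finite measurable partition, with cells $i=1,\dots,n$ and points $z^i$, such that throughout cell $i$
\[
\|\hat s(z,\cdot)-\hat s(z^i,\cdot)\|_{2J+1,U}<\tau .
\]
Choose weights $a_{ij}>\max_{U\times\cP}\hat s_j(z^i,\cdot)$ with $\sum_ja_{ij}=1$. Define $T^{ij}(\xi,p)\in\R^J$ by
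\[
T^{ij}_j(\xi,p)=\hat s_j(z^i,\xi,p)/a_{ij},\qquad
T^{ij}_k(\xi,p)=\epsilon(\xi_k+3ri)\quad(k\neq j).
\]
For each $p$, this map is injective on a convex neighborhood of $U$. Its other coordinates reveal $\xi_{-j}$, and its $j$th coordinate increases in $\xi_j$. Its Jacobian determinant is positive.

For small $\epsilon>0$ the images lie in $\Delta$ and are disjoint. For a given $j$, different values of $i$ are separated by any coordinate $k\neq j$. Different values of $j$ are separated because the $j$th coordinate is bounded away from zero while the others are $O(\epsilon)$. For the same reason the images miss the compact set $\bar s+\epsilon_0(V+C(r))\subset\Delta$. Reducing $\epsilon$ if necessary, we also have
\[
\Big\|\sum_ja_{ij}T^{ij}-\hat s(z^i,\cdot)\Big\|_{2J+1,U}<\tau .
\]

\emph{Step 3: the link.} Let $c^{ij}$ be distinct positive integer multiples of $10r\mathbf 1$. In addition to the values in Step 1, prescribe
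\[
\sigma^\circ(c^{ij}+\varphi_p(\xi),p)=T^{ij}(\xi,p),\qquad \xi\in U.
\]
Let $\ell:\R^J\to\Delta$ be the logit map. Apply Lemma \ref{lem:extend} with $O=\R^J$ to the sets $c_l+C(4r)$ and $c^{ij}+U$. Here $\alpha_p$ is the identity on the former and is $c^{ij}+\xi\mapsto c^{ij}+\varphi_p(\xi)$ on the latter, while $\beta_p$ is $\ell^{-1}$ of the prescribed value. Then $\sigma_p^\circ=\ell\circ\Phi_p$ is a regular link with bounded derivatives that takes all the prescribed values.

\emph{Step 4: the exact fit.} Apply Lemma \ref{lem:arrange} to the lottery that sends consumers in cell $i$ to $c^{ij}$ with probability $a_{ij}$. By (\ref{eq:split}) and Step 2, we obtain $\tilde g$ for which
\[
e(\xi,p)=\mu(\xi,p)-E\big[m(Z)\sigma^\circ(\tilde g(Z)+\varphi_p(\xi),p)^\top\big]
\]
satisfies $\|e\|_{2J+1,U}=O(\tau)$. Let $\zeta$ be a fixed smooth cutoff supported in $U$ and equal to one near $\supp\Xi$. Apply Lemma \ref{lem:correct} to each column of $(\zeta e)(\psi_p(\xi),p)$. This gives an $\R^J$-valued $h$, supported in $V$, such that $\tilde\sigma=\sigma^\circ+h$ satisfies (\ref{eq:match}).

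None of $\epsilon_0$, $\delta$, $\zeta$ and $\psi$ depends on $\tau$, so $\|h\|_1=O(\tau)$. For small $\tau$, the map $\id+h(\cdot,p)/\epsilon_0$ is a diffeomorphism of $\R^J$. It fixes every point outside $V$ and therefore maps $V$ onto itself. Hence $\tilde\sigma_p=\sigma_p^\circ\circ(\id+h(\cdot,p)/\epsilon_0)$, so $\tilde\sigma$ is regular. Lemma \ref{lem:finish} completes the proof.
\end{proof}

\subsection{Substitution and Utility Maximization}

The links just constructed are invertible, as the model requires, but need not have sensible substitution patterns. The next result imposes such patterns and drops Assumption \ref{as:slack}. In return, it covers only candidates near the truth. Fix $r$ so that $g(\cZ)$ and $\supp\Xi$ lie in $C(r-1)$.

\begin{theorem}\label{thm:local}
Let $J\geq2$ and let the true structure satisfy Assumptions \ref{as:adm} and \ref{as:true}. There is $\varepsilon>0$, depending only on $\sigma$ and $r$, such that the following holds for every $m$ satisfying Assumption \ref{as:mom}.
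\begin{enumerate}
\item[(i)] Every $D\in\cD$ with $\|\psi-\id\|_{5J,C(5r)}<\varepsilon$ is compatible with $m$ through a structure whose link belongs to $\cS$.
\item[(ii)] If in addition $\psi_p(\xi)=b(p)\xi+a(p)$ with $b(p)$ scalar, the link can be chosen in $\cA$.
\end{enumerate}
\end{theorem}

The proof divides consumers into segments whose indices are far apart. Each segment responds to the shocks through its own slightly perturbed copy of the true link. Small segments can then supply the terms of a series for the required change in behavior.

\begin{proof}
Take $\varepsilon<1$. For $\xi\in C(r-1)$, the map $x\mapsto\xi+x-\psi_p(x)$ sends $C(r)$ into $C(r-1+\varepsilon)$. By Brouwer's theorem it has a fixed point, which must be $\varphi_p(\xi)$. So $\supp\tilde\Xi$ lies in the interior of $C(r)$, and it suffices to obtain (\ref{eq:match}) on $C(r)\times\cP$.

\emph{Step 1: objects that do not depend on $m$.} For a small $\eta>0$ let $w_n=\eta/(3n(n+1))$, $n\geq1$. Let $\rho_0=1-\eta$. For the triple $i=3n-2,\,3n-1,\,3n$, let $\rho_i=w_n$ and let $\omega_i$ equal $1,-2,1$, respectively. Then $\sum_i\rho_i=1$. Put $\kappa=\sum_i\rho_i^2\geq(1-\eta)^2$.

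Let $\pi^+$ and $\pi^-$ be smooth, compactly supported densities of $\theta$ under which good $J$ and the outside option, respectively, are chosen at every $\gamma\in C(3r)$. Fix $\eta$ so small that the density
\[
\pi^0=\big[\pi-\tfrac12(1-\kappa)(\pi^++\pi^-)\big]/\kappa
\]
is positive. Its link $\sigma^0\in\cA$ satisfies
\begin{equation}\label{eq:base}
\kappa\sigma^0+\tfrac12(1-\kappa)\iota_J=\sigma\quad\text{on }C(3r)\times\cP.
\end{equation}
Let $\varepsilon_0$ be given by Lemma \ref{lem:links}(ii) for $\sigma^0$ and $A=C(4r)$.

\emph{Step 2: a series for the required behavior.} Take $(B,g_B)$ from Lemma \ref{lem:correct}. With $\Sigma$ as before, define
\begin{align*}
d(\xi,p)&=\Sigma^{-1}E\Big[1\{Z\in B\}\,m(Z)\big\{\sigma(g(Z)+\psi_p(\xi),p)-\rho_0\sigma^0(g_B(Z)+\xi,p)\big\}^\top\Big],\\
\hat s(z,\xi,p)&=\sigma(g(z)+\psi_p(\xi),p)+d(\xi,p)^\top m(z).
\end{align*}
As in (\ref{eq:split}), the moments equal $\mu(\psi_p(\xi),p)$ if consumers in $B$ have choice probabilities $\rho_0\sigma^0(g_B(z)+\xi,p)$ and the others have $\hat s$. Writing $\gamma=g(z)+\xi$,
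\[
\hat s(z,\xi,p)-\sigma(\gamma,p)=H^1(g(z),\gamma,p)+H^2(g(z),m(z),\gamma,p),
\]
where
\[
H^1(y,\gamma,p)=\sigma(y+\psi_p(\gamma-y),p)-\sigma(\gamma,p),\qquad
H^2(y,y',\gamma,p)=d(\gamma-y,p)^\top y'.
\]

Multiply $H^1$ by a fixed cutoff in $y$ that equals one on $C(r-1)$ and is supported in the interior of $C(r)$. Expand the product in a real Fourier series in $y$, ordering the terms by frequency. The $n$th frequency is of order $n^{1/J}$. After $4J$ integrations by parts, the $n$th coefficient is therefore $O(n^{-4})$ in each norm $\|\cdot\|_{k,C(4r)}$. On $C(r)\times C(4r)$, the derivatives of $H^1$ in $(y,\gamma)$ of order at most $5J$ are $O(\varepsilon)$. So for $k=J$ the bound is a multiple of $\varepsilon n^{-4}$ that depends only on $\sigma$ and $r$.

Treat $H^2$ in the same way, as a function of the bounded vector $(y,y')$ of dimension $J+K+1$. Each of its derivatives is $O(\delta^J)$ on bounded sets. Interleaving the two series gives, for $\gamma\in C(4r)$,
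\begin{equation}\label{eq:series}
\hat s(z,\xi,p)=\sigma(\gamma,p)+\sum_{n\geq1}b_n(z)H_n(\gamma,p),\qquad |b_n|\leq1.
\end{equation}
Here $\sum_n\|H_n\|_{k,C(4r)}<\infty$ for every $k$, and
\[
\|H_n\|_{J,C(4r)}\leq(c\,\varepsilon+c'\delta^J)\,n^{-4},
\]
where $c$ depends only on $\sigma$ and $r$, and $c'$ does not depend on $\delta$ or $n$.

Let $\zeta$ be a fixed cutoff that equals one near $C(3r)$ and is supported in the interior of $C(4r)$. In case (i), put $h_n=\zeta H_n/(3w_n^2)$. In case (ii), links in $\cA$ have symmetric Jacobians, and composition with $\psi_p$ preserves this symmetry. So $H_n=\nabla_\gamma\bar H_n$ with $\bar H_n(0,p)=0$, and I put $h_n=\nabla_\gamma(\zeta\bar H_n)/(3w_n^2)$. In both cases $3w_n^2h_n=H_n$ on $C(3r)$.

Since $w_n\geq\eta/(6n^2)$, we can fix $\varepsilon$ depending only on $\sigma$ and $r$, and then fix $\delta$, so that $\|2h_n\|_J<\varepsilon_0$ for all $n$. This is the only further restriction on $\varepsilon$.

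\emph{Step 3: the segments.} Fix a large $\bar n$. For $i$ in the $n$th triple, let $\sigma^i=\sigma^0+\omega_ih_n$ if $n\leq\bar n$, and $\sigma^i=\sigma^0$ otherwise. With $v=(1,2,\dots,J)$ and a large $N$, define
\[
\sigma^\circ(\gamma,p)=\sum_{i\geq0}\rho_i\,\sigma^i(\gamma-iNv,p).
\]
By Lemma \ref{lem:links}(ii), each $\sigma^i$ lies in $\cS$, and in $\cA$ in case (ii). The same is true of the mixture $\sigma^\circ$. Indeed, only finitely many $\sigma^i$ differ from $\sigma^0$, and they do so on a bounded set. The mixed density is continuous because the density of a link in $\cA$ equals $|\partial_1\cdots\partial_J\sigma_0|$ and so is bounded.

Consider the lottery that gives consumer $z\notin B$ the index $y_i(z)=g(z)+iNv\notin V$ with probability
\[
a_0(z)=\rho_0,\qquad a_i(z)=w_n\big(1+\tfrac12\omega_ib_n(z)\big)\quad\text{for $i$ in the $n$th triple.}
\]
These probabilities are nonnegative and sum to one. As $N\to\infty$, $\sigma^0(\gamma+Nv,p)\to\iota_J$ and $\sigma^0(\gamma-Nv,p)\to0$. Because all derivatives are bounded, the Arzel\`a--Ascoli theorem makes this convergence uniform on compact sets, together with all derivatives. In the same sense,
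\begin{equation}\label{eq:limit}
\sigma^\circ(\gamma+iNv,p)\to\rho_i\sigma^i(\gamma,p)+R_i\iota_J,\qquad R_i=\sum_{i'<i}\rho_{i'} .
\end{equation}
Within a triple, $\sum\omega_i=0$ and $\sum\omega_i^2=6$. Also $\sum\omega_iR_i=0$, because the $R_i$ in a triple are equally spaced. Finally, $\sum_{i\geq0}\rho_iR_i=(1-\kappa)/2$. So the average of the limits in (\ref{eq:limit}) under the lottery is
\[
\kappa\sigma^0(\gamma,p)+\tfrac12(1-\kappa)\iota_J+\sum_{n\leq\bar n}3w_n^2\,b_n(z)h_n(\gamma,p).
\]
For $\xi\in C(2r)$ we have $\gamma=g(z)+\xi\in C(3r)$. By (\ref{eq:base}), this average is then the series (\ref{eq:series}) truncated at $\bar n$. For consumers in $B$, (\ref{eq:limit}) with $i=0$ gives the limit $\rho_0\sigma^0(g_B(z)+\xi,p)$, as required in Step 2.

\emph{Step 4: the exact fit.} Choose $\bar n$ large, then $N$ large, and then $\tilde g$ from Lemma \ref{lem:arrange}. By Step 3 and dominated convergence, the error
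\[
e(\xi,p)=\mu(\psi_p(\xi),p)-E\big[m(Z)\sigma^\circ(\tilde g(Z)+\xi,p)^\top\big]
\]
can be made arbitrarily small in the norm $\|\cdot\|_{3J,C(2r)}$ while $\delta$ stays fixed. In case (i), apply Lemma \ref{lem:correct} to each column of $e$ to obtain $h$. In case (ii), each row of $e$ is a gradient in $\xi$. Apply Lemma \ref{lem:correct} to the vector of potentials, normalized to vanish at $\xi=0$, and let $h$ be the gradient of the resulting function.

In both cases $\tilde\sigma=\sigma^\circ+h$ satisfies (\ref{eq:match}) on $C(r)\times\cP$, and $\|h\|_J$ is as small as we wish. Adding $h$ amounts to replacing the term $i=0$ of the mixture by $\sigma^0+h/\rho_0$. By Lemma \ref{lem:links}(ii) with $A=V$, the link $\tilde\sigma$ then belongs to $\cS$, and to $\cA$ in case (ii). The threshold in that lemma does not depend on $\bar n$, $N$ or $\tilde g$. Lemmas \ref{lem:links}(i) and \ref{lem:finish} complete the proof.
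\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{How Uncertain Are Price Effects?}

The theorems matter to the extent that members of $\cD$ disagree. Under a candidate $D$, the matrix of price derivatives in market $t$ is
\begin{equation}\label{eq:jac}
\partial_p\bar\sigma(\xi_t,p_t)+\partial_\xi\bar\sigma(\xi_t,p_t)\,\partial_p\psi_p(\tilde\xi_t)\big|_{p=p_t},
\qquad\tilde\xi_t=\varphi_{p_t}(\xi_t),
\end{equation}
where $\partial_\xi\bar\sigma$ is nonsingular. I begin with the best possible instruments. The transformations used here are variants of the rotations in Benkard and Berry (2006).

\begin{corollary}\label{cor:random}
Let Assumptions \ref{as:adm}--\ref{as:true} hold. Suppose $W=P$ is independent of $\Xi$ and has support $\cP$. Suppose $\Xi$ has a smooth positive density on a connected open set $O$ of probability one, and consider a market with $\xi_t\in O$.
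\begin{enumerate}
\item[(i)] Every $J\times J$ matrix is the matrix of price derivatives in market $t$ under some $D$ that is compatible with $m$ through a link in $\cS$.
\item[(ii)] If Assumption \ref{as:slack} also holds, then for any $p'\neq p_t$ in $\cP$ and any $\xi^*\in O$, some compatible $D$ predicts the shares $\bar\sigma(\xi^*,p')$ for market $t$ at prices $p'$.
\end{enumerate}
In both cases the rival shocks are independent of prices and have the true distribution.
\end{corollary}

\begin{proof}
Let $f_\Xi$ be the density. For an antisymmetric matrix $A$ and a smooth $\zeta$ compactly supported in $O$, the field $A\nabla\zeta$ has zero divergence. So the flow of $A\nabla\zeta/f_\Xi$ preserves the distribution of $\Xi$. Since $J\geq2$, such a field can take any value at a given point of $O$. If $\psi_p$ is a composition of such flows, with times smooth in $p$, then $(\tilde\Xi,P)$ is distributed as $(\Xi,P)$, and $D_p=\bar\sigma_p\circ\psi_p$ defines a member of $\cD$.

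For (i), choose $J$ fields with prescribed values at $\xi_t$, and run the $k$th for time $\epsilon\sin((p_k-p_{kt})/\epsilon)$. Then $\psi_{p_t}=\id$, and the prescribed values are the columns of $\partial_p\psi$ in (\ref{eq:jac}). Theorem \ref{thm:local} applies for small $\epsilon$.

For (ii), the orbits of the group generated by these flows are open. Since $O$ is connected, some finite composition carries $\xi_t$ to $\xi^*$. Multiply its flow times by a smooth function of $p$ that equals zero at $p_t$ and one at $p'$, and apply Theorem \ref{thm:global}.
\end{proof}

Thus, in case (ii), a market could respond to a price change by behaving like any other market. Part (i) uses candidates that vary rapidly with price. The next result does not, and it allows endogenous prices.

\begin{corollary}\label{cor:endog}
Let Assumptions \ref{as:adm}--\ref{as:true} hold, and consider a market with $\xi_t\neq0$. Suppose there is a smooth $c:\R^J\times\cP\to\R^J$ such that $E[\Xi\,c(\Xi,P)^\top|W]$ is constant and $\partial_pc(\xi_t,p_t)$ is nonsingular. Then the price derivatives in market $t$ that are compatible with $m$ through links in $\cS$ include an open ball around the truth. If $c(\xi,p)=p$, those compatible through links in $\cA$ include
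\[
\partial_p\bar\sigma(\xi_t,p_t)-\partial_\xi\bar\sigma(\xi_t,p_t)\,\xi_t\beta^\top
\]
for all $\beta$ in an open ball around zero. Neither ball depends on $m$.
\end{corollary}

\begin{proof}
Let $\zeta$ be a compactly supported cutoff equal to one near $\supp\Xi$. For small matrices $A_1,\dots,A_J$, put
\[
\varphi_p(\xi)=\xi+\zeta(\xi)\sum_k\{c_k(\xi,p)-c_k(\xi_t,p_t)\}A_k\xi-a .
\]
By hypothesis, the constant $a$ can be chosen so that $E[\varphi_P(\Xi)|W]=0$, and it is linear in the $A_k$. So Theorem \ref{thm:local}(i) applies. In (\ref{eq:jac}),
\[
\partial_p\psi=-(\partial_\xi\varphi)^{-1}[A_1\xi_t,\dots,A_J\xi_t]\,\partial_pc .
\]
As a function of the $A_k$, this vanishes at zero and has a surjective derivative there, which proves the first claim. For the second, apply Theorem \ref{thm:local}(ii) to $\varphi_p(\xi)=\{1+\beta^\top(p-p_t)\}\xi-a$.
\end{proof}

The choice $c=p$ works when prices are the sum of a function of $W$ and an error, with the error and $\Xi$ jointly independent of $W$. Another natural choice is the vector of marginal costs implied by firms' first-order conditions. The conditional moment is then zero if costs and instruments are jointly independent of $\Xi$.

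\subsection{What About a Linear Index?}

Suppose $g$ is known to be linear and nonsingular. Absorbing its coefficients into the link, set $g(z)=z$. Call such an admissible structure \emph{linear} if, for each $p$, $\supp\Xi|\{P=p\}$ is the closure of a bounded connected open set, and market demand is a $C^1$ diffeomorphism on a neighborhood of that support. Part (i) below uses the average derivative identity of Stoker (1986). Its last step is the instrumental variables argument of Newey and Powell (2003), as in Berry and Haile (2022).

\begin{theorem}\label{thm:linear}
(i) Suppose $f$, extended by zero, is $C^1$ on $\R^J$ with integrable gradient. Among linear structures, the $J$ moment functions $m_k=-\partial_k\log f$ identify the demand shocks and market demand almost surely.

(ii) Suppose $\cZ$ is bounded and convex. For any $K<J$ integrable moment functions, there are two linear structures with randomly assigned prices that generate the same distribution of $(M,P,W)$ but have different price derivatives in almost every market.
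\end{theorem}

\begin{proof}
(i) Differentiating $\bar\sigma(\xi,p)=\int\sigma(\gamma,p)f(\gamma-\xi)\,d\gamma$ gives
\[
\partial\bar\sigma(\xi,p)/\partial\xi_k=E[m_k(Z)\sigma(Z+\xi,p)].
\]
So $M_t$ reveals the Jacobian of $\bar\sigma_{p_t}^{-1}$ at $s_t$. For almost every $p$, two structures generating the same data therefore have inverse market demands with the same Jacobian on $\supp S|\{P=p\}$. This set is the closure of a connected open set, so the inverses differ on it by a vector $a(p)$. Then $E[a(P)|W]=0$, and $a(P)=0$ by Assumption \ref{as:adm}(v).

(ii) Let $u$ be a unit vector orthogonal to $\operatorname{Cov}(Z,m_k(Z))$ for $k=1,\dots,K$. Let $\Xi$ and $W=P$ be independent and uniform on small cubes centered at $0$ and $p^0$. For $\theta\in\{0,1\}$, put $A_\theta(p)=I+\theta(p_1-p^0_1)uu^\top$. Take the shocks $\Xi^\theta=A_\theta(P)^{-1}\Xi$ and, on the relevant bounded range, the link
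\[
\sigma^\theta(\gamma,p)=\bar s+\epsilon\{A_\theta(p)(\gamma-E[Z])-(p-p^0)\}.
\]
For small $\epsilon$ and small cubes, both structures are linear, with $s^*=\bar s$. The moments do not depend on $\theta$, because $A_\theta(p)$ fixes each $\operatorname{Cov}(Z,m_k(Z))$. But the derivative of market demand with respect to $p_1$ is $\epsilon(\theta uu^\top\xi^\theta_t-\iota_1)$.
\end{proof}

With normally distributed attributes, the moments in (i) are equivalent to buyers' average attributes. With other distributions those averages can fail. For example, let $Z$ be uniform on $(-1,1)^J$, let $\Xi$ and $P$ be as in (ii), and let $\omega>0$ solve $\tan\omega=\omega$. For small $\theta$ consider
\[
\sigma^\theta(\gamma,p)=\bar s+\epsilon\{\gamma-(p-p^0)+\theta(p_1-p_1^0)\sin(\omega\gamma_1)\iota_1\}.
\]
Since $E[Z\sin(\omega(Z_1+\xi_1))]=0$, we have $E[ZQ^\top]=\epsilon I/3$ in every market and for every $\theta$. Market demand, however, contains the term $\epsilon\theta(p_1-p_1^0)(\sin\omega/\omega)\sin(\omega\xi_1)\iota_1$. The shocks that fit the shares generated by $\theta=0$ are odd functions of $\Xi$ given $P$, so they have conditional mean zero. Hence $\theta$, which changes the price derivatives, is not identified.

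\section{Lessons for Applied Work}\label{sec:lessons}

\subsection{The Value of Individual Records}

The lower bounds concern aggregation rather than sample size. Suppose one observes market shares together with $(Z,Q)$ for just one randomly drawn consumer in each market. If market demand is invertible, then
\[
E[Q\mid Z=z,S=s,P=p]=\sigma\big(g(z)+\bar\sigma_p^{-1}(s),p\big).
\]
This recovers each market's choice probability function, so Berry and Haile's theorem applies. In a population of markets, a single unbracketed record per market thus identifies what no finite list of exact moments can.

When only summaries are available, their identifying power comes from restrictions on how attributes enter demand, or on the link. Such restrictions deserve the same scrutiny as the instruments. Under a linear index, Theorem \ref{thm:linear} also says which summaries to request.

\subsection{Limits of the Results}

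The results do not imply that micro moments are uninformative in parametric models. Nor do they cover models that bound the oscillation of $g$ in advance, where fine brackets approximate full micro data. The requirement $J\geq2$ is essential to the constructions, since with one good an injective continuous index is monotone.

In Theorem \ref{thm:local}(ii), utility maximization holds at each price vector, with no restriction on how the distribution of utilities changes with prices. The rival shocks there are mean independent of the instruments, as Berry and Haile require, but generally not fully independent. I make no claim about imposing utility maximization and full independence together.

Finally, I have not considered second-choice data, or unrestricted variation in the distribution of attributes across markets. Limited variation is covered. If each market's density is $f$ times a linear combination of finitely many fixed functions satisfying Assumption \ref{as:mom}, its moments are linear combinations of a longer finite list, which the constructions match exactly.

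\section{Conclusion}\label{sec:conclusion}

Berry and Haile's theorem replaces instruments for quantities with variation across consumers within a market. With two or more goods and their nonparametric index, that variation cannot be compressed into finitely many bounded, piecewise smooth moments. Under the conditions above, such moments leave a fixed region of market demand functions untouched, and under the slack condition they add nothing to market shares. Individual records, or a linear index with well-chosen moments, restore identification.

\end{document}
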